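\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bB}{\mathbf B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
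\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal investment and consumption for incomplete Ornstein--Uhlenbeck spread markets on the maximal time interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon investment and consumption with utility $x^\gamma$, $0<\gamma<1$, and a positive weight on terminal wealth. The market is driven by a multidimensional Ornstein--Uhlenbeck process with an arbitrary constant drift matrix. Some coordinates may be untraded and the noise may be degenerate, provided that the traded spreads have a nonsingular covariance. We prove that the value is finite if and only if $\gamma\Lambda(T)<1$, where $\Lambda(T)$ is the supremum, over deterministic portfolios, of the ratio of the variance of the excess gain to its quadratic variation. Exactly under this condition, the Hamilton--Jacobi--Bellman equation has a positive classical solution homogeneous of degree $\gamma$ in wealth. This solution is unique without any growth restriction, is given by the fixed point of a Feynman--Kac mapping, and yields an optimal strategy. A frequency inequality describes the markets in which every horizon is allowed. A Newton scheme approximates the optimal strategy at a doubly exponential rate.
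\end{abstract}

\noindent{\bf Keywords:} spread market, incomplete market, Ornstein--Uhlenbeck process, Hamilton--Jacobi--Bellman equation, Feynman--Kac mapping, variance ratio, critical horizon.

\section{Introduction}\label{sec:In}

We consider an investor who trades several mean-reverting spreads on an interval $[0,T]$, and who values consumption and terminal wealth by the utility $x^\gamma$ with $0<\gamma<1$. For one Ornstein--Uhlenbeck (OU) spread, the problem without consumption was solved in \cite{BB}. Albosaily and Pergamenshchikov \cite{AP17} added consumption; see also \cite{AP24}. Adapting the method of \cite{BP}, they obtained the solution of the Hamilton--Jacobi--Bellman (HJB) equation from the fixed point of a Feynman--Kac (FK) mapping. The theorems of \cite{AP17} require a small horizon and an interest rate $r$ not exceeding the reversion speed $\kappa$. They give uniqueness in a class of bounded functions, and the approximation rate $n^{-\delta n}$ for $\delta<1/2$.

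Kabanov and Kozhevnikov \cite{KK} observed that the one-spread equation can be linearized, and solved it explicitly on every horizon for $r\le\kappa$. Kozhevnikov \cite{Ko} treated negative powers. As in Wachter \cite{Wa}, the linearization uses the completeness of the market. It is no longer available when, for example, a spread reverts to a random level which is not traded. For consumption in incomplete factor models we refer to \cite{HNS,HS} on a finite horizon and to \cite{GHH} on the infinite horizon.

Some restriction on $T$ is unavoidable in general, because the value may become infinite. Kim and Omberg \cite{KO} found this for terminal wealth with one factor. Exact conditions are known in other cases which reduce to a scalar Riccati equation: two cointegrated stocks \cite{An}, and one spread hedged by Brownian assets \cite[Section 6.1.3]{BBM}. For multidimensional Gaussian drifts, Gabih, Kondakji and Wunderlich \cite{GKW} give sufficient conditions for a finite value.

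Here we solve the problem for every OU market with constant coefficients in which the traded spreads have a nonsingular covariance, on every horizon for which the value is finite. These horizons are described by the single inequality
\[
\gamma\,\Lambda(T)<1,
\]
where the variance ratio $\Lambda(T)$ depends only on the covariance of the excess gains. This criterion also holds for gains with a Gaussian Volterra drift, and it is the same whether or not the untraded factors are observed. In the OU market we show that the HJB equation has exactly one classical solution of the form $x^\gamma U$, $U>0$, when the inequality holds, and none when it fails. Neither ellipticity nor a growth condition is assumed. We also find the markets in which all horizons are allowed, and we give a scheme with error $O(\exp(-c\,2^n))$. To our knowledge, the criterion in this generality and the unrestricted uniqueness are new.

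Several tools are borrowed. The removal of the quadratic exponent and the weighted metric for the FK mapping come from \cite{AP17,BP}. The relation between Riccati equations, operator norms and frequency inequalities is the bounded real lemma \cite{GL}, whose role in risk-sensitive control goes back to \cite{GD}. Our upper bound uses the entropy method of \cite{Fo,BD}. Gradient estimates through steering are standard for degenerate OU processes \cite{DZ,Se}. The uniqueness statement is a nonlinear counterpart of Widder's theorem \cite{Wi}; its proof adapts the iteration which gives mean value inequalities with small exponents \cite{LS}. For Newton's method in control and its quadratic convergence see \cite{PB,MJ}.

Section \ref{sec:Mm} describes the market and Section \ref{sec:MP} collects the notation. Section \ref{sec:HJB} reduces the HJB equation, and Section \ref{sec:Mr} contains the theorems. The FK mapping and its fixed point are examined in Sections \ref{sec:FK} and \ref{sec:FP}. Section \ref{sec:Pr} proves the theorems. The verification argument and two deterministic lemmas are in the Appendix.

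\section{Market model}\label{sec:Mm}

Let $W$ be a $k$-dimensional Wiener process on a filtered space $(\Omega,\cF,(\cF_t),\bP)$ satisfying the usual conditions. A prime denotes transposition, and $|\cdot|$ is the Euclidean or the operator norm. The bond earns a constant rate $r\in\bbr$. The state $S_t\in\bbr^d$ follows
\begin{equation}\label{eq:S}
\dd S_t=-AS_t\dd t+\sigma\dd W_t,\qquad S_0=s,
\end{equation}
where $A$ is a $d\times d$ matrix and $\sigma$ is a $d\times k$ matrix. The traded spreads are the $m\ge1$ components of $\Pi S_t$, where $\Pi$ is an $m\times d$ matrix. Our only assumption on these matrices is that
\begin{equation}\label{eq:rank}
\Sigma=(\Pi\sigma\sigma'\Pi')^{1/2}\quad\text{is invertible.}
\end{equation}
The normalized excess gain $R$ is defined by $R_0=0$ and
\begin{equation}\label{eq:R}
\dd R_t=\Sigma^{-1}\Pi(\dd S_t-rS_t\dd t)=LS_t\dd t+N\dd W_t,
\end{equation}
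where $L=-\Sigma^{-1}\Pi(A+rI)$ and $N=\Sigma^{-1}\Pi\sigma$. Note that $NN'=I$. A self-financing investor who holds $\Sigma^{-1}\alpha_t$ units of the spreads and consumes at the rate $c_t\ge0$ has the wealth
\begin{equation}\label{eq:X}
\dd X_t=(rX_t-c_t)\dd t+\alpha_t'\dd R_t .
\end{equation}

\begin{definition}
Let $X_t=x>0$ and $S_t=s$. A progressively measurable pair $\upsilon=(\alpha,c)$ on $[t,T]$ is admissible if $\int_t^T(|\alpha_u|^2+c_u)\dd u<\infty$ and $X\ge0$ on $[t,T]$ almost surely. We write $\cV$ for the class of such pairs.
\end{definition}

Throughout, $0<\gamma<1$, $\beta=1/(1-\gamma)$ and $\varpi>0$. The objective and the value are
\begin{equation}\label{eq:J}
J(x,s,t,\upsilon)=\E\Big(\int_t^Tc_u^\gamma\dd u+\varpi X_T^\gamma\Big),
\qquad J^*(x,s,t)=\sup_{\upsilon\in\cV}J(x,s,t,\upsilon).
\end{equation}

\begin{remark}
The market of \cite{AP17,KK} is the case $d=k=m=1$, $A=\kappa$, $\Pi=1$. Nonzero mean levels are included by adding a constant coordinate to $S$. In the proofs of the theorems, $L$ may be any $m\times d$ matrix and $N$ any matrix with $NN'=I$. Thus multidimensional Kim--Omberg models with a constant interest rate are covered too.
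\end{remark}

\section{Main parameters}\label{sec:MP}

We start with the variance ratio and the critical horizon,
\begin{equation}\label{eq:Lambda}
\Lambda(T)=\sup_{\phi}\ \Var\int_0^T\phi(t)'\dd R_t,
\qquad T_*=\sup\{T>0:\ \gamma\Lambda(T)<1\}.
\end{equation}
The first supremum is over deterministic $\phi$ with $\int_0^T|\phi|^2\dd t=1$. A constant $\phi$ gives the ratio familiar from \cite{LM}. The function $\Lambda$ is nondecreasing and does not depend on $s$. Put $K(t,v)=Le^{-A(t-v)}\sigma$ and
\begin{equation}\label{eq:K}
(\cK_Tu)(t)=Nu(t)+\int_0^tK(t,v)u(v)\dd v,\qquad u\in L^2([0,T];\bbr^k).
\end{equation}
By the stochastic Fubini theorem, $\int_0^T\phi'\dd R$ differs from $\int_0^T(\cK_T^*\phi)'\dd W$ by a constant. Therefore
\begin{equation}\label{eq:norm}
\Lambda(T)=\|\cK_T\|^2 .
\end{equation}
The operator $\cK_T\cK_T^*-I$ is compact. So $\Lambda(T)\ge1$, and the supremum defining $\Lambda(T)$ is attained if $\Lambda(T)>1$. Also $\Lambda(0+)=1$, so that $T_*>0$.

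Next we introduce the Riccati equation for a symmetric $d\times d$ matrix $g$,
\begin{equation}\label{eq:Ric}
\dot g-A'g-gA+g\sigma\sigma'g+\gamma\beta\,(L+N\sigma'g)'(L+N\sigma'g)=0,\qquad g(T)=0 .
\end{equation}
The last two terms on the left are nonnegative definite. Hence variation of constants gives $g\ge0$ on its interval of existence to the left of $T$. Set
\begin{equation}\label{eq:MHB}
M=I+\gamma\beta N'N,\qquad H(t)=M\big(\sigma'g(t)+\gamma N'L\big),\qquad B(t)=-A+\sigma H(t).
\end{equation}
Since $N'N$ is an orthogonal projection,
\begin{equation}\label{eq:M}
I\le M\le\beta I,\qquad MN'=\beta N',\qquad M^{-1}=I-\gamma N'N .
\end{equation}

In the rest of this section we suppose that $g$ exists on $[0,T]$. Theorem \ref{th:1} will show that this means $T<T_*$. Define
\begin{equation}\label{eq:U0}
f(t)=\ln\varpi+\int_t^T\Big(\gamma r+\frac12\tr\sigma'g(u)\sigma\Big)\dd u,\qquad
U_0(s,t)=e^{s'g(t)s/2+f(t)},
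\end{equation}
and put $G=U_0^{-\beta}$ and $G^*=\sup G=\max_te^{-\beta f(t)}$. Let $\mu(u,t)$ be the fundamental matrix of $B$, that is, $\partial_u\mu(u,t)=B(u)\mu(u,t)$ and $\mu(t,t)=I$. The Gaussian process
\[
\eta^{s,t}_u=\mu(u,t)s+\int_t^u\mu(u,v)\sigma\dd W_v,\qquad t\le u\le T,
\]
has the generator $\cA h=\frac12\tr(\sigma\sigma'D^2h)+(B(t)s)'Dh$, where $D$ denotes differentiation in $s$.

Let $\cX$ be the space of functions $h$ on $\bbr^d\times[0,T]$ such that $D^jh$ exists, is bounded and is jointly continuous for every $j\ge0$. We have $G\in\cX$, because $G=e^{-\beta f}\exp(-\beta|g^{1/2}s|^2/2)$. For $\varkappa\ge0$ we write
\[
|\psi|_\varkappa=\sup_{s,t}e^{-\varkappa(T-t)}|\psi(s,t)|,\qquad
\Upsilon_h=(h,\sigma'Dh),\qquad \|h\|_\varkappa=|\Upsilon_h|_\varkappa,\qquad \|h\|=\|h\|_0 .
\]
The constant
\begin{equation}\label{eq:B}
\bB=\max_{0\le t\le T}\int_t^Te^{-\beta f(u)}\,\big|g(u)^{1/2}\mu(u,t)\sigma\big|\dd u
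\end{equation}
will bound the gradient of the solution. Fix smooth nonnegative functions $q$ on $\bbr^k$ and $\chi$ on $\bbr$, bounded together with each of their derivatives, such that
\[
q(p)=\tfrac12\,p'Mp\quad\text{for }|p|\le\bB,\qquad \chi(y)=e^{-\beta y}\quad\text{for }y\ge0 .
\]
For $w=(y,p)$ put $\Gamma(s,t,w)=q(p)+(1-\gamma)G(s,t)\chi(y)$. Our FK mapping is
\begin{equation}\label{eq:FK}
\cL_h=\cT\big[\Gamma(\cdot,\Upsilon_h)\big],\qquad\text{where}\quad
\cT\psi(s,t)=\int_t^T\E\,\psi(\eta^{s,t}_u,u)\dd u .
\end{equation}
In the scalar case it differs from the mapping of \cite{AP17} by the cut-offs, and by the transfer to $f$ of the terms which depend only on time.

Below, $C$ and $c$ denote positive constants which may change from line to line. They may depend on the market, on $\gamma,\varpi,T$ and on the cut-offs.

\section{Hamilton--Jacobi--Bellman equation}\label{sec:HJB}

The HJB equation of the problem \eqref{eq:J} is
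\begin{multline}\label{eq:HJB}
z_t+\tfrac12\tr(\sigma\sigma'D^2z)-(As)'Dz+rxz_x\\
+\sup_{\alpha\in\bbr^m,\ c\ge0}\Big\{\alpha'(Ls\,z_x+N\sigma'Dz_x)+\tfrac12|\alpha|^2z_{xx}+c^\gamma-cz_x\Big\}=0,
\end{multline}
with $z(x,s,T)=\varpi x^\gamma$. By a \emph{homogeneous classical solution} we mean a solution $z=x^\gamma U(s,t)$ with
\[
U>0,\qquad U\in C^{2,1}(\bbr^d\times[0,T))\cap C(\bbr^d\times[0,T]).
\]
Nothing is required as $|s|\to\infty$.

Write $U=e^v$, $\alpha=\pi x$ and $c=\ell x$. The supremum in \eqref{eq:HJB} is attained at
\[
\pi^*=\beta(Ls+N\sigma'Dv),\qquad \ell^*=e^{-\beta v}.
\]
Any other pair $(\pi,\ell)$ falls short of the supremum by $z\Delta$, where
\begin{equation}\label{eq:gap}
\Delta=\frac{\gamma(1-\gamma)}2|\pi-\pi^*|^2+\gamma\ell+(1-\gamma)\ell^*-\ell^\gamma(\ell^*)^{1-\gamma}\ \ge0 .
\end{equation}
Thus \eqref{eq:HJB} is equivalent to $v(\cdot,T)=\ln\varpi$ and
\begin{multline*}
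v_t+\tfrac12\tr(\sigma\sigma'D^2v)-(As)'Dv+\tfrac12|\sigma'Dv|^2\\
+\tfrac{\gamma\beta}2|Ls+N\sigma'Dv|^2+\gamma r+(1-\gamma)e^{-\beta v}=0 .
\end{multline*}
If $g$ exists on $[0,T]$, the substitution $U=U_0e^Y$ turns this problem into
\begin{equation}\label{eq:Y}
Y_t+\cA Y+\tfrac12(\sigma'DY)'M\,\sigma'DY+(1-\gamma)Ge^{-\beta Y}=0,\qquad Y(\cdot,T)=0 .
\end{equation}
If $m=k$, then $M=\beta I$ and $e^{\beta Y}$ solves a linear equation, as in \cite{KK}. If $m<k$, then $M$ has the two eigenvalues $1$ and $\beta$, and this cancellation is in general lost.

To each $h\in\cX$ we attach the feedback functions
\begin{equation}\label{eq:fb}
\pi_h(s,t)=\beta\big(Ls+N\sigma'(g(t)s+Dh(s,t))\big),\qquad \ell_h(s,t)=G(s,t)e^{-\beta h(s,t)},
\end{equation}
and the strategy $\upsilon^h=(\pi_h(S_u,u)X_u,\ \ell_h(S_u,u)X_u)_{t\le u\le T}$, where
\begin{equation}\label{eq:Xh}
X_u=x\exp\Big\{\int_t^u\pi_h'\dd R+\int_t^u\Big(r-\ell_h-\frac12|\pi_h|^2\Big)\dd v\Big\}.
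\end{equation}
This process is positive and continuous, and it solves \eqref{eq:X}. So $\upsilon^h\in\cV$.

\section{Main results}\label{sec:Mr}

The standing assumptions are \eqref{eq:rank}, $0<\gamma<1$ and $\varpi>0$. We begin with solvability.

\begin{theorem}\label{th:1}
For $0<T<\infty$ the following statements are equivalent, and they hold if and only if $T<T_*$.
\begin{enumerate}
\item[\rm(i)] $\gamma\Lambda(T)<1$.
\item[\rm(ii)] The Riccati equation \eqref{eq:Ric} has a solution on $[0,T]$.
\item[\rm(iii)] The HJB equation \eqref{eq:HJB} has a homogeneous classical solution.
\item[\rm(iv)] $J^*(x,s,0)<\infty$ for some, and then for all, $x>0$ and $s\in\bbr^d$.
\end{enumerate}
In this case the homogeneous classical solution is unique. It equals $x^\gamma U_0e^Y$, where $Y$ is the unique fixed point of $\cL$ in $\cX$. Moreover,
\begin{equation}\label{eq:bounds}
0\le Y(s,t)\le(1-\gamma)\ln\big(1+G^*(T-t)\big),\qquad |\sigma'DY(s,t)|\le\bB .
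\end{equation}
\end{theorem}

\begin{theorem}\label{th:2}
Let $T<T_*$. For all $x>0$, $s\in\bbr^d$ and $0\le t\le T$, the strategy $\upsilon^Y$ defined by \eqref{eq:fb} and \eqref{eq:Xh} is optimal, and
\[
J^*(x,s,t)=J(x,s,t,\upsilon^Y)=x^\gamma U_0(s,t)e^{Y(s,t)} .
\]
\end{theorem}

The equivalence of (i) and (iv) does not need the Markov property. In the next theorem we replace \eqref{eq:R} by the more general model
\begin{equation}\label{eq:Volt}
\dd R_t=\theta_t\dd t+N\dd W_t,\qquad \theta_t=\bar\theta(t)+\int_0^tK(t,v)\dd W_v .
\end{equation}
Here $NN'=I$, and the deterministic functions $\bar\theta$ and $K$ are square integrable on $[0,T]$ and on $\{0\le v\le t\le T\}$ respectively. The quantity $\Lambda(T)$ is defined as before, and \eqref{eq:norm} and the compactness of $\cK_T\cK_T^*-I$ remain true.

\begin{theorem}\label{th:3}
Let $J^*$ be the value at time $0$, for the initial wealth $x>0$, in the market \eqref{eq:X}, \eqref{eq:Volt}. If $\gamma\Lambda(T)<1$, then
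\begin{equation}\label{eq:upper}
J^*\le x^\gamma\Big(\int_0^Te^{\gamma\beta rt}\dd t+\varpi^\beta e^{\gamma\beta rT}\Big)^{1-\gamma}
\exp\bigg\{\frac{\gamma\,\E\int_0^T|\theta_t|^2\dd t}{2\,(1-\gamma\Lambda(T))}\bigg\}.
\end{equation}
If $\gamma\Lambda(T)\ge1$, then the supremum is infinite already over the admissible strategies which have $c=0$ and are adapted to the filtration of $R$.
\end{theorem}

\begin{remark}
For a deterministic drift we have $\Lambda=1$, and the exponential in \eqref{eq:upper} is the exact factor in Merton's formula for terminal wealth. By the second assertion, an investor who observes only $R$ has the same critical horizon as one who observes all of $W$.
\end{remark}

To decide whether $T_*$ is finite, consider for the OU market the rational matrix function
\[
\Phi(\lambda)=N+L(\lambda I+A)^{-1}\sigma=(\lambda-r)\,\Sigma^{-1}\Pi(\lambda I+A)^{-1}\sigma .
\]
Put $\Lambda_\infty=\sup_{\re\lambda>0}|\Phi(\lambda)|^2$. This number is infinite if $\Phi$ has a pole with $\re\lambda\ge0$. Otherwise it equals $\sup_{\omega\in\bbr}|\Phi(i\omega)|^2$, by the maximum principle.

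\begin{theorem}\label{th:4}
$T_*=\infty$ if and only if $\gamma\Lambda_\infty\le1$.
\end{theorem}

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[\rm(a)] Let $m=k=d$ and $\Pi=I$, and let the eigenvalues of $A$ have positive real parts. Then $T_*=\infty$ for every $\gamma\in(0,1)$ if and only if $A\sigma\sigma'$ is symmetric and all eigenvalues of $A$ are at least $|r|$.
\item[\rm(b)] In {\rm(a)}, let $d=2$, $r=0$ and $A=\operatorname{diag}(\kappa_1,\kappa_2)$. Let $\rho\in(-1,1)$ be the correlation of the two components of $\sigma W$. Then $T_*=\infty$ if and only if
\[
\frac{\rho^2}{1-\rho^2}\Big(\frac{\kappa_1-\kappa_2}{\kappa_1+\kappa_2}\Big)^2\le\frac{1-\gamma}{\gamma}.
\]
\item[\rm(c)] Let $r=0$, and let a traded spread $S^1$ revert to an untraded level $S^2$:
\[
\dd S^1_t=-\kappa_1(S^1_t-S^2_t)\dd t+\sigma_1\dd W^1_t,\qquad \dd S^2_t=-\kappa_2S^2_t\dd t+\sigma_2\dd W^2_t,
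\]
where $\kappa_i,\sigma_i>0$. Then $T_*=\infty$ if and only if
$\sqrt\gamma\,\sigma_2/\sigma_1\le1+\sqrt{1-\gamma}\,\kappa_2/\kappa_1$.
\end{enumerate}
\end{corollary}

\begin{remark}
The symmetry in (a) means that the stationary version of $S$ is reversible. So the condition $r\le\kappa$ of \cite{AP17,KK} does not extend to several spreads as a condition on the reversion speeds alone.

For one spread, $\Lambda_\infty=\max(1,r^2/\kappa^2)$. If $\nu^2=\beta(\gamma r^2-\kappa^2)>0$ and $\nu>0$, integration of \eqref{eq:Ric} gives $\nu T_*=\pi/2+\arctan(\beta(\kappa+\gamma r)/\nu)$. This scalar explosion time is known; see \cite{KO} and \cite[Section 5.3]{Ko}.
\end{remark}

We turn to approximations. Starting from $h_0=\hat h_0=0$, define
\begin{equation}\label{eq:schemes}
h_{n+1}=\cL_{h_n},\qquad
\hat h_{n+1}=\cT\Big[\Gamma(\cdot,\Upsilon_{\hat h_n})+\Gamma_w(\cdot,\Upsilon_{\hat h_n})\big(\Upsilon_{\hat h_{n+1}}-\Upsilon_{\hat h_n}\big)\Big].
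\end{equation}
The second relation is Newton's method. It is a linear equation for $\hat h_{n+1}$.

\begin{theorem}\label{th:5}
Let $T<T_*$. Both sequences are well defined in $\cX$, and for all $n\ge1$
\begin{equation}\label{eq:rates}
\|Y-h_n\|\le(C/n)^{n/2},\qquad \|Y-\hat h_n\|\le C\exp(-c\,2^n).
\end{equation}
Moreover, for every $h\in\cX$ with $\|Y-h\|\le1$, uniformly in $(x,s,t)$,
\begin{equation}\label{eq:loss}
|\pi_h-\pi_Y|+|\ell_h-\ell_Y|\le C\|Y-h\|,\qquad
0\le1-\frac{J(x,s,t,\upsilon^h)}{J^*(x,s,t)}\le C\|Y-h\|^2 .
\end{equation}
\end{theorem}

\begin{remark}
The first bound in \eqref{eq:rates} carries the rate of \cite{AP17} over to all our markets and all $T<T_*$. The second is much faster, but each step requires solving a linear parabolic equation. By \eqref{eq:loss}, both rates pass to the strategies, per unit of wealth, and to the utility which they achieve.
\end{remark}

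\section{Properties of the Feynman--Kac mapping}\label{sec:FK}

In Sections \ref{sec:FK} and \ref{sec:FP} we assume that $g$ exists on $[0,T]$. The operator $\cA$ may be degenerate. Nevertheless $\cT$ gains one derivative in the directions of $\sigma$, and only these directions enter the nonlinearity.

\begin{proposition}\label{pr:T}
Let $\psi\in\cX$ and $h=\cT\psi$. Then $h\in\cX\cap C^{2,1}$, $h_t+\cA h+\psi=0$ and $h(\cdot,T)=0$. For each $j\ge0$ there is a constant $C_j$, independent of $\psi$ and $\varkappa$, such that
\begin{equation}\label{eq:smooth}
|D^j\Upsilon_h|_\varkappa\le C_j\,\varkappa^{-1/2}\,|D^j\psi|_\varkappa,\qquad \varkappa>0 .
\end{equation}
\end{proposition}

\begin{proof}
Put $P_{t,u}\psi(s)=\E\psi(\eta^{s,t}_u,u)$. Since $\eta^{s,t}_u$ is affine in $s$, we may differentiate under the expectation. Each derivative of $P_{t,u}\psi$ of order $j$ is a linear combination of the functions $P_{t,u}\tilde\psi$, where $\tilde\psi$ runs over the derivatives of $\psi$ of order $j$. The coefficients are continuous functions of $(t,u)$. Hence $h\in\cX$. Kolmogorov's backward equation $\partial_tP_{t,u}\psi=-\cA P_{t,u}\psi$, which for smooth data needs no ellipticity, gives the equation for $h$.

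Let $b\in\bbr^k$, and take $\phi$ from Lemma \ref{le:steer} with $j=0$. The covariance of $\eta^{s,t}_u$ with $\int_t^u\phi'\dd W$ is $\mu(u,t)\sigma b$. Gaussian integration by parts yields
\[
(\sigma b)'DP_{t,u}\psi(s)=\E\big[D\psi(\eta^{s,t}_u,u)'\mu(u,t)\sigma b\big]
=\E\Big[\psi(\eta^{s,t}_u,u)\int_t^u\phi'\dd W\Big].
\]
The right side is at most $C|b|(u-t)^{-1/2}\sup|\psi(\cdot,u)|$ in absolute value. Applying this also to the derivatives of $\psi$, we obtain
\[
|D^j\Upsilon_h(s,t)|\le C\int_t^T(u-t)^{-1/2}\sup|D^j\psi(\cdot,u)|\dd u ,
\]
with $C$ depending on $j$. Since $\int_0^\infty v^{-1/2}e^{-\varkappa v}\dd v=\sqrt{\pi/\varkappa}$, this implies \eqref{eq:smooth}.
\end{proof}

The next statement applies both to $\cL$ and to each Newton step.

\begin{proposition}\label{pr:fix}
Let $F(s,t,w)$ be smooth in $(s,w)$. Suppose that $F$ and each of its derivatives in $(s,w)$ are jointly continuous, and are bounded when $w$ stays in a bounded set. Suppose also that $|F_w|\le l$ everywhere. Then the equation $h=\cT[F(\cdot,\Upsilon_h)]$ has a unique solution in $\cX$. The iterates $h_0=0$, $h_{n+1}=\cT[F(\cdot,\Upsilon_{h_n})]$ satisfy
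\begin{equation}\label{eq:pic}
\|h-h_n\|_\varkappa\le\big(C_0\,l/\sqrt\varkappa\big)^n\|h\|\qquad\text{for every }\varkappa>0 .
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{pr:T}, the mapping preserves $\cX$ and has the Lipschitz constant $C_0l/\sqrt\varkappa$ in the norm $\|\cdot\|_\varkappa$. Taking $\varkappa$ large, we see that there is at most one fixed point, and that $(h_n)$ is a bounded Cauchy sequence for $\|\cdot\|$.

We claim that $\sup_n|D^j\Upsilon_{h_n}|_0<\infty$ for every $j$. Let $j\ge1$, and suppose that this holds for all smaller orders. By the chain rule, $D^j[F(\cdot,\Upsilon_{h_n})]$ is the sum of $F_wD^j\Upsilon_{h_n}$ and of terms bounded uniformly in $n$. Hence
\[
|D^j\Upsilon_{h_{n+1}}|_\varkappa\le C\varkappa^{-1/2}\big(|D^j\Upsilon_{h_n}|_\varkappa+1\big),
\]
with $C$ independent of $n$ and $\varkappa$. The choice $\varkappa=4C^2$ proves the claim.

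The interpolation inequality $|D^j\psi|_0^2\le C|D^{j-1}\psi|_0\,|D^{j+1}\psi|_0$, applied to $\psi=h_n-h_{n'}$, now shows that each derivative of $h_n$ converges uniformly. The limit $h$ belongs to $\cX$ and is a fixed point. Iterating the Lipschitz bound gives \eqref{eq:pic}.
\end{proof}

\section{Properties of the fixed-point function}\label{sec:FP}

Let $Y\in\cX$ be the fixed point of $\cL$ given by Proposition \ref{pr:fix}. We first check that the cut-offs are inactive at $Y$. This is the step which replaces the smallness of $T$.

\begin{proposition}\label{pr:grad}
We have $Y\ge0$ and $|\sigma'DY|\le\bB$. Consequently $Y$ is a classical solution of \eqref{eq:Y}.
\end{proposition}

\begin{proof}
As $\Gamma\ge0$, we have $Y\ge0$. By Proposition \ref{pr:T},
\[
Y_t+\cA Y+q(\sigma'DY)+(1-\gamma)Ge^{-\beta Y}=0 .
\]
Since $Y\in\cX$, the time-integrated form of this equation can be differentiated in $s$. Note that $(1-\gamma)DG=-G\,g(t)s$. So $V=DY$ satisfies $V(\cdot,T)=0$ and
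\[
V_t+(\cA+a'D)V+B(t)'V-\ell_YV=\ell_Y\,g(t)s,\qquad a=\sigma\,(\nabla q)(\sigma'DY).
\]
The vector field $a$ is bounded and Lipschitz in $s$. Let $\zeta$ solve
\[
\dd\zeta_u=\big(B(u)\zeta_u+a(\zeta_u,u)\big)\dd u+\sigma\dd W_u,\qquad \zeta_t=s,
\]
and put $\varepsilon_u=\exp\{-\int_t^u\ell_Y(\zeta_v,v)\dd v\}\le1$. It\^o's formula for $\varepsilon_u\,\mu(u,t)'V(\zeta_u,u)$ gives
\[
\sigma'V(s,t)=-\E\int_t^T\varepsilon_u\,\ell_Y(\zeta_u,u)\,\sigma'\mu(u,t)'g(u)\zeta_u\dd u .
\]
With $y=|g(u)^{1/2}\zeta_u|$ we have $\ell_Y(\zeta_u,u)\,y\le e^{-\beta f(u)}ye^{-\beta y^2/2}\le e^{-\beta f(u)}$. In view of \eqref{eq:B}, this proves $|\sigma'V|\le\bB$.
\end{proof}

Next we show that every classical solution of \eqref{eq:Y} is bounded above. The idea is that one exponential of it is a supersolution of a linear equation, while another is a subsolution.

\begin{proposition}\label{pr:Wid}
Every solution $Z\in C^{2,1}(\bbr^d\times[0,T))\cap C(\bbr^d\times[0,T])$ of \eqref{eq:Y} satisfies
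\[
e^{\beta Z(s,t)}\le1+G^*(T-t).
\]
\end{proposition}

\begin{proof}
Since $I\le M\le\beta I$, equation \eqref{eq:Y} implies
\begin{equation}\label{eq:subsup}
(\partial_t+\cA)e^{Z}\le0,\qquad (\partial_t+\cA)e^{\beta Z}\ge-G^* .
\end{equation}

\emph{Step 1: coordinates.} Let $\cS\ne\{0\}$ be the span of the columns of $\sigma,A\sigma,\dots,A^{d-1}\sigma$. It is invariant under $A$, hence under $B(t)$ and $\mu(u,t)$. The process $\xi_u=\int_0^u\mu(0,v)\sigma\dd W_v$ takes values in $\cS$. We claim that
\begin{equation}\label{eq:cov}
c\,(u-t)^{2d}|y|^2\le\Var\,y'(\xi_u-\xi_t)\le C(u-t)|y|^2,\qquad y\in\cS,\quad 0\le t<u\le T .
\end{equation}
The upper bound is clear. For the lower bound, write $\mu(t,0)y=\sum_{j<d}A^j\sigma b_j$ with $|b_j|\le C|y|$. Lemma \ref{le:steer} gives a function $\phi$ with $|\phi|\le C|y|(u-t)^{-d}$ and
\[
y=\int_t^u\mu(0,v)\sigma\phi(v)\dd v=\E\Big[(\xi_u-\xi_t)\int_t^u\phi'\dd W\Big].
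\]
Multiplying by $y'$ and using the Cauchy--Schwarz inequality, we get \eqref{eq:cov}.

Fix $s\in\bbr^d$ and $t_0\in(0,T)$. In the rest of the proof the constants may also depend on $s$, $t_0$ and $Z$. Put
\[
w(y,t)=\exp\big\{\beta Z\big(\mu(t,0)(s+y),t\big)\big\},\qquad y\in\cS .
\]
The process $\mu(u,0)(s+y+\xi_u-\xi_t)$, $u\ge t$, has the generator $\cA$. By \eqref{eq:subsup}, the process $w(y+\xi_u-\xi_t,u)+G^*u$ is a local submartingale on $[t,T)$, and $w^{1/\beta}(\xi_u,u)$ is a local supermartingale on $[0,T)$. Both are continuous up to $T$, and $w(\cdot,T)=1$.

\emph{Step 2: an integral bound.} By Fatou's lemma, $\E w^{1/\beta}(\xi_u,u)\le e^{Z(s,0)}$. For $u\ge t_0$, \eqref{eq:cov} shows that the density of $\xi_u$ on $\cS$ is at least $ce^{-C|y|^2}$. Hence, for $y_0\in\cS$,
\begin{equation}\label{eq:int}
I(y_0):=\sup_{t_0\le u\le T}\int_{\{y\in\cS:\,|y-y_0|\le2\}}w^{1/\beta}(y,u)\dd y\le Ce^{C|y_0|^2}.
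\end{equation}

\emph{Step 3: a pointwise bound.} Put $\rho_1=0$ and $\rho_{j+1}=\rho_j+j^{-2}$, so that $\rho_j<2$. Let
\[
w_j=\max\{w(y,t):\ y\in\cS,\ |y-y_0|\le\rho_j,\ t_0\le t\le T\}.
\]
This sequence is bounded, by continuity. By Doob's inequality there is $c_1\in(0,1)$ such that, with $\delta_j=c_1j^{-4}$ and $u=\min(t+\delta_j,T)$,
\[
\bP\Big(\max_{t\le v\le u}|\xi_v-\xi_t|\ge j^{-2}\Big)\le\frac14\qquad\text{for all $t$ and $j$.}
\]
Take $(y,t)$ as in the definition of $w_j$. Stop the submartingale at $u$, or earlier if $|\xi_v-\xi_t|$ reaches $j^{-2}$. This gives
\[
w(y,t)\le G^*T+\tfrac14w_{j+1}+\E\Big[w(y+\xi_u-\xi_t,u)\,\mathbf 1_{\{|\xi_u-\xi_t|\le j^{-2}\}}\Big].
\]
If $u=T$, the last term is at most $1$. Otherwise $u-t=\delta_j$, and by \eqref{eq:cov} the density of $\xi_u-\xi_t$ on $\cS$ is at most $Cj^{4d^2}$. By Young's inequality, the last term is then at most
\[
Cj^{4d^2}I(y_0)\,w_{j+1}^{1-1/\beta}\le\tfrac14w_{j+1}+Cj^{4\beta d^2}I(y_0)^\beta .
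\]
Combining the two cases, we get
\[
w_j\le\tfrac12w_{j+1}+Cj^{4\beta d^2}\big(1+I(y_0)^\beta\big),
\]
with $C$ independent of $j$ and $y_0$. Since $2^{-j}w_j\to0$, iteration yields $w_1\le C(1+I(y_0)^\beta)$. By \eqref{eq:int}, there is therefore a constant $\bar C$ such that
\begin{equation}\label{eq:gauss}
w(y,t)\le\bar Ce^{\bar C|y|^2},\qquad y\in\cS,\quad t_0\le t\le T .
\end{equation}

\emph{Step 4: conclusion.} Each coordinate of $\xi$ is a Brownian motion run with a deterministic Lipschitz clock. So there is $\delta>0$ such that $\exp\{2\bar C\max_{t\le v\le u}|\xi_v-\xi_t|^2\}$ is integrable whenever $u-t\le\delta$. By \eqref{eq:gauss} and dominated convergence, for such $u\ge t\ge t_0$,
\[
w(y,t)\le\E\,w(y+\xi_u-\xi_t,u)+G^*(u-t).
\]
Going back from $T$ in steps of length at most $\delta$, we obtain $w(y,t)\le1+G^*(T-t)$ for $t\ge t_0$. Now take $y=0$. As $s$ and $t_0$ are arbitrary and $\mu(t,0)$ is invertible, the assertion holds for $t>0$. It holds for $t=0$ by continuity.
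\end{proof}

\section{Proofs}\label{sec:Pr}

We begin with Theorem \ref{th:3}, which is independent of the last two sections and is used in the proof of Theorem \ref{th:1}.

\subsection{Proof of Theorem \ref{th:3}}

Write $\Lambda=\Lambda(T)$.

\emph{The case $\gamma\Lambda\ge1$.} Here $\Lambda>1$, so the supremum in \eqref{eq:Lambda} is attained at some $\phi$. The variable $\xi=\int_0^T\phi'\dd R$ is Gaussian with variance $\Lambda$. Changing the sign of $\phi$ if necessary, we may assume that its mean $a$ is nonnegative. Put
\[
Z^j_t=\exp\Big\{j\int_0^t\phi'\dd R-\frac{j^2}2\int_0^t|\phi|^2\dd v\Big\},\qquad
X_t=\frac{xe^{rt}}n\sum_{j=1}^nZ^j_t .
\]
Since $\dd Z^j=jZ^j\phi'\dd R$, the process $X$ is the wealth of an admissible strategy which has $c=0$ and is adapted to the filtration of $R$. On the event $\{j\le\xi<j+1\}$,
\[
Z^j_T=e^{\xi^2/2-(\xi-j)^2/2}\ge e^{(\xi^2-1)/2}.
\]
Consequently, with $c>0$ independent of $n$,
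\[
\E X_T^\gamma\ge c\,n^{-\gamma}\int_1^{n+1}\exp\Big\{\frac{\gamma y^2}2-\frac{(y-a)^2}{2\Lambda}\Big\}\dd y
\ge c\,e^{-a^2/(2\Lambda)}\,n^{1-\gamma}.
\]
The right side tends to infinity with $n$.

\emph{The case $\gamma\Lambda<1$.} Put $\Theta^2=\E\int_0^T|\theta_t|^2\dd t$. We use the elementary identity
\begin{equation}\label{eq:elem}
\sup_{y\ge0}\big\{\gamma(b+\sqrt\Lambda\,y)^2-y^2\big\}=\frac{\gamma b^2}{1-\gamma\Lambda},\qquad b\ge0 .
\end{equation}
We claim that for every progressively measurable $\pi$ with $\int_0^T|\pi|^2\dd t<\infty$ almost surely,
\begin{equation}\label{eq:F}
\ln\E e^F\le\frac{\gamma\Theta^2}{2(1-\gamma\Lambda)},\qquad\text{where}\quad
F=\gamma\int_0^T\pi'\dd R-\frac\gamma2\int_0^T|\pi|^2\dd t .
\end{equation}
By truncation and Fatou's lemma, it is enough to treat bounded $\pi$. Then $F$ has exponential moments of all orders, because $\theta$ is a Gaussian element of $L^2[0,T]$. Define $\dd\bQ=e^F\dd\bP/\E e^F$. The entropy
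\[
\mathcal H=\E_\bQ\ln\frac{\dd\bQ}{\dd\bP}=\E_\bQ F-\ln\E e^F
\]
is finite. By Girsanov's theorem there is a predictable process $u$, with $\int_0^T|u|^2\dd t<\infty$ almost surely, such that $\widetilde W=W-\int_0^\cdot u\dd t$ is a Wiener process under $\bQ$.

Let $\tau_n$ be the time at which $\int_0^\cdot|u|^2\dd t$ reaches $n$, capped at $T$. Let $\cE$ be the stochastic exponential of $\int u'\dd W$. By Jensen's inequality,
\[
\frac12\E_\bQ\int_0^{\tau_n}|u|^2\dd t-\mathcal H
=\E_\bQ\ln\Big(\cE_{\tau_n}\frac{\dd\bP}{\dd\bQ}\Big)\le\ln\E\,\cE_{\tau_n}=0 .
\]
Thus $y=(\E_\bQ\int_0^T|u|^2\dd t)^{1/2}$ satisfies $y^2\le2\mathcal H$. Next,
\[
\dd R=(\tilde\theta+\cK_Tu)\dd t+N\dd\widetilde W,
\]
where $\tilde\theta$ is given by \eqref{eq:Volt} with $\widetilde W$ in place of $W$. In particular $\E_\bQ\int_0^T|\tilde\theta|^2\dd t=\Theta^2$. Using $\pi'b-|\pi|^2/2\le|b|^2/2$, Minkowski's inequality and \eqref{eq:norm}, we find
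\[
\E_\bQ F\le\frac\gamma2\,\E_\bQ\int_0^T|\tilde\theta+\cK_Tu|^2\dd t\le\frac\gamma2\big(\Theta+\sqrt\Lambda\,y\big)^2 .
\]
Subtracting $\mathcal H\ge y^2/2$ and applying \eqref{eq:elem} proves \eqref{eq:F}.

Now let $\upsilon\in\cV$ and $\varepsilon>0$. The process
\[
V_t=\varepsilon+e^{-rt}X_t+\int_0^te^{-rv}c_v\dd v\ \ge\varepsilon
\]
satisfies $\dd V=V\pi'\dd R$ with $\pi_t=e^{-rt}\alpha_t/V_t$. So $V_T^\gamma=(x+\varepsilon)^\gamma e^F$. By H\"older's inequality,
\[
\int_0^Tc_t^\gamma\dd t+\varpi X_T^\gamma\le V_T^\gamma\Big(\int_0^Te^{\gamma\beta rt}\dd t+\varpi^\beta e^{\gamma\beta rT}\Big)^{1-\gamma}.
\]
Taking expectations, using \eqref{eq:F} and letting $\varepsilon\to0$, we obtain \eqref{eq:upper}. \qed

\subsection{Proof of Theorems \ref{th:1} and \ref{th:2}}

Lemma \ref{le:Ric} shows that (i) implies (ii). Under (ii), Propositions \ref{pr:fix} and \ref{pr:grad} provide the solution $x^\gamma U_0e^Y$, so (iii) holds. By Theorem \ref{th:ver}(a), (iii) implies that $J^*$ is finite everywhere. By Theorem \ref{th:3}, the finiteness of $J^*(x,s,0)$ at one point implies (i).

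Equation \eqref{eq:Ric} is autonomous, so the horizons satisfying (ii) form an open interval with left endpoint $0$. By the equivalence with (i), this interval is $(0,T_*)$.

Let $T<T_*$. The bounds \eqref{eq:bounds} follow from Propositions \ref{pr:grad} and \ref{pr:Wid}. The two parts of Theorem \ref{th:ver}, the second with $h=Y$, prove Theorem \ref{th:2}.

It remains to prove uniqueness. Let $x^\gamma U_0e^Z$ be any homogeneous classical solution, and put $\psi=Z-Y$. By Theorem \ref{th:ver}(a), this solution dominates $J^*=x^\gamma U_0e^Y$, so $\psi\ge0$. By Proposition \ref{pr:Wid}, $\psi$ is bounded. Put $a=\sigma M\sigma'DY$. Subtracting the equations \eqref{eq:Y} for $Z$ and $Y$ gives
\[
\psi_t+(\cA+a'D)\psi+\tfrac12(\sigma'D\psi)'M\,\sigma'D\psi=(1-\gamma)G\big(e^{-\beta Y}-e^{-\beta Z}\big)\ge0 .
\]
Since $M\le\beta I$, it follows that $(\partial_t+\cA+a'D)e^{\beta\psi}\ge0$. The field $a$ is bounded and Lipschitz in $s$. Along the diffusion with generator $\cA+a'D$ started at $(s,t)$, the process $e^{\beta\psi}$ is therefore a bounded submartingale with terminal value $1$. Hence $\psi(s,t)\le0$, and $Z=Y$. \qed

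\subsection{Proof of Theorem \ref{th:4} and Corollary \ref{cor}}

We first recall why $\bar\Lambda:=\sup_T\Lambda(T)$ equals $\Lambda_\infty$.

Suppose that $\bar\Lambda<\infty$. Then \eqref{eq:K} defines an operator $\cK$ of norm $\bar\Lambda^{1/2}$ on the complex space $L^2(\bbr_+)$. Take $u(t)=e^{-\bar\lambda t}b$ with $\re\lambda>0$ and $b\in\mathbb C^k$. The Laplace transform of $\cK u$ is analytic for $\re z>0$. It equals $\Phi(z)b/(z+\bar\lambda)$ for large $\re z$, and hence for all $\re z>0$. At $z=\lambda$, the Cauchy--Schwarz inequality gives $|\Phi(\lambda)b|\le\bar\Lambda^{1/2}|b|$. Thus $\Lambda_\infty\le\bar\Lambda$.

Suppose that $\Lambda_\infty<\infty$. Then all poles of $\Phi$ have negative real parts, so $Le^{-At}\sigma$ decays exponentially. Extend $\phi\in L^2[0,T]$ by zero, and let $\hat\phi$ be its unitary Fourier transform. By Plancherel's theorem,
\begin{equation}\label{eq:Pl}
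\|\cK_T^*\phi\|_{L^2}^2\le\int_\bbr|\Phi(i\omega)^*\hat\phi(\omega)|^2\dd\omega\le\Lambda_\infty\|\phi\|_{L^2}^2 .
\end{equation}
Thus $\bar\Lambda\le\Lambda_\infty$.

This proves the theorem unless $\gamma\Lambda_\infty=1$. In that case we must exclude $\Lambda(T)=\Lambda_\infty>1$ for a finite $T$. If this equality held, some $\phi\ne0$ would give equality throughout \eqref{eq:Pl}. But $|\Phi(i\omega)|^2\to|N|^2=1<\Lambda_\infty$ as $|\omega|\to\infty$. So $\hat\phi$ would vanish for all large $|\omega|$. Since $\hat\phi$ is entire, this forces $\phi=0$, a contradiction. Theorem \ref{th:4} is proved.

In case (a) of the corollary, $\sigma$ is invertible and $N$ is orthogonal. With $A_1=\sigma^{-1}A\sigma$ we have $\Phi(\lambda)=(\lambda-r)N(\lambda I+A_1)^{-1}$. Hence $\gamma\Lambda_\infty\le1$ means that
\begin{equation}\label{eq:freq}
(i\omega I+A_1)^*(i\omega I+A_1)-\gamma(\omega^2+r^2)I\ge0\qquad\text{for all }\omega\in\bbr .
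\end{equation}
This holds for every $\gamma<1$ if and only if $A_1'A_1+i\omega(A_1'-A_1)\ge r^2I$ for all $\omega$. Letting $\omega\to\pm\infty$, we see that this is equivalent to $A_1'=A_1$ together with $A_1^2\ge r^2I$. These are the two stated conditions.

In case (b), put $b^2=\rho^2(\kappa_1-\kappa_2)^2/(1-\rho^2)$. Then
\[
\tr A_1'A_1=\tr\big(A(\sigma\sigma')^{-1}A\sigma\sigma'\big)=\kappa_1^2+\kappa_2^2+b^2 .
\]
The $2\times2$ matrix in \eqref{eq:freq} has a positive trace, and its determinant is
\[
\big((1-\gamma)\omega^2+\kappa_1^2\big)\big((1-\gamma)\omega^2+\kappa_2^2\big)-\gamma b^2\omega^2 .
\]
Dividing by $\omega^2$ and minimizing in $\omega$, we get the condition $(1-\gamma)(\kappa_1+\kappa_2)^2\ge\gamma b^2$.

In case (c), put $b=\kappa_1\sigma_2/\sigma_1$. Then
\[
|\Phi(i\omega)|^2=\frac{\omega^2}{\omega^2+\kappa_1^2}\Big(1+\frac{b^2}{\omega^2+\kappa_2^2}\Big).
\]
For $\omega\ne0$, the inequality $\gamma|\Phi(i\omega)|^2\le1$ reads
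$\gamma b^2\le\kappa_1^2+(1-\gamma)(\kappa_2^2+\omega^2)+\kappa_1^2\kappa_2^2/\omega^2$.
The minimum of the right side is $(\kappa_1+\sqrt{1-\gamma}\,\kappa_2)^2$. \qed

\subsection{Proof of Theorem \ref{th:5}}

Let $l>0$ bound $|\Gamma_w|$ and $|\Gamma_{ww}|$. Since $\|h\|\le e^{\varkappa T}\|h\|_\varkappa$, the first estimate in \eqref{eq:rates} follows from \eqref{eq:pic} with $\varkappa=n$.

If $\hat h_n\in\cX$, then Proposition \ref{pr:fix}, with a function $F$ affine in $w$, gives a unique $\hat h_{n+1}\in\cX$. Put $\psi_n=Y-\hat h_n$. Then
\[
\psi_{n+1}=\cT\big[\Gamma_w(\cdot,\Upsilon_{\hat h_n})\Upsilon_{\psi_{n+1}}+\varrho_n\big],
\]
where $\varrho_n=\Gamma(\cdot,\Upsilon_Y)-\Gamma(\cdot,\Upsilon_{\hat h_n})-\Gamma_w(\cdot,\Upsilon_{\hat h_n})\Upsilon_{\psi_n}$. By Taylor's formula,
\[
|\varrho_n|\le l\min\big(2|\Upsilon_{\psi_n}|,\ |\Upsilon_{\psi_n}|^2/2\big).
\]
Choose $\varkappa$ with $C_0l/\sqrt\varkappa=1/5$, and put $\varepsilon_n=e^{\varkappa T}\|\psi_n\|_\varkappa\ge\|\psi_n\|$. By \eqref{eq:smooth},
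\[
\varepsilon_{n+1}\le\tfrac15\varepsilon_{n+1}+\tfrac15\min(2\varepsilon_n,\varepsilon_n^2/2),
\qquad\text{so}\qquad \varepsilon_{n+1}\le\min(\varepsilon_n/2,\ \varepsilon_n^2).
\]
The first bound in the minimum gives an index $n_0$ with $\varepsilon_{n_0}\le1/2$. The second then gives $\varepsilon_n\le2^{-2^{n-n_0}}$ for $n\ge n_0$. This proves \eqref{eq:rates}.

The first inequality in \eqref{eq:loss} follows from \eqref{eq:fb}, because $G\le G^*$, $Y\ge0$ and $h\ge-1$. The second follows from Theorems \ref{th:2} and \ref{th:ver}(b). \qed

\appendix
\section{Appendix}

\subsection{Verification theorem}

We use Bene\v s' criterion \cite[Corollary 3.5.16]{KS}. It states that if $b$ is a progressively measurable functional of $W$ with $|b_u|\le C(1+\max_{v\le u}|W_v|)$ on $[0,T]$, then the stochastic exponential of $\int b'\dd W$ is a martingale on $[0,T]$.

\begin{theorem}\label{th:ver}
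\leavevmode
\begin{enumerate}
\item[\rm(a)] Every homogeneous classical solution $z$ of \eqref{eq:HJB} satisfies $J^*\le z$.
\item[\rm(b)] Suppose that $g$ exists on $[0,T]$. Let $Y$ be the fixed point of $\cL$ and $z=x^\gamma U_0e^Y$. If $h\in\cX$ and $\|Y-h\|\le1$, then
\[
J(x,s,t,\upsilon^h)\ge\big(1-C\|Y-h\|^2\big)\,z(x,s,t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $z=x^\gamma e^v$. Consider a strategy with positive wealth $X$, and put $\pi=\alpha/X$, $\ell=c/X$ and $\mathsf z_u=z(X_u,S_u,u)$. It\^o's formula, \eqref{eq:HJB} and \eqref{eq:gap} give, on $[t,T)$,
\begin{equation}\label{eq:Ito}
\dd\mathsf z_u=-(c_u^\gamma+\mathsf z_u\Delta_u)\dd u+\mathsf z_u\,b_u'\dd W_u,\qquad
b_u=\gamma N'\pi_u+\sigma'Dv(S_u,u).
\end{equation}

(a) Let $\upsilon\in\cV$ and $\varepsilon>0$. Started from $x+\varepsilon$, the same pair $(\alpha,c)$ has the positive wealth $X_u+\varepsilon e^{r(u-t)}$. For this wealth, $\mathsf z_u+\int_t^uc_v^\gamma\dd v$ is a nonnegative local supermartingale by \eqref{eq:Ito}, and it is continuous up to $T$. Fatou's lemma gives $J(x,s,t,\upsilon)\le z(x+\varepsilon,s,t)$. Now let $\varepsilon\to0$.

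(b) For $\upsilon^h$, the process $b_u$ is a function of $(S_u,u)$ of at most linear growth in $S_u$. Gronwall's inequality in \eqref{eq:S} gives $|S_u|\le C(|s|+\max_{t\le v\le u}|W_v-W_t|)$. Hence the stochastic exponential $\cE$ of $\int_t^\cdot b'\dd W$ is a martingale. Let $\dd\bQ=\cE_T\dd\bP$, and put
\[
a_u=c_u^\gamma/\mathsf z_u=\ell_h^\gamma\ell_Y^{1-\gamma},\qquad
\varepsilon_u=\exp\Big\{-\int_t^u(a_v+\Delta_v)\dd v\Big\}\le1 .
\]
By \eqref{eq:Ito}, $\mathsf z_u=z(x,s,t)\,\cE_u\varepsilon_u$. Since $\mathsf z_T=\varpi X_T^\gamma$, we obtain
\[
\frac{J(x,s,t,\upsilon^h)}{z(x,s,t)}=\E_\bQ\Big(\int_t^Ta_u\varepsilon_u\dd u+\varepsilon_T\Big)
=1-\E_\bQ\int_t^T\Delta_u\varepsilon_u\dd u .
\]
Finally, with $y=\beta(Y-h)$, formula \eqref{eq:gap} reads
\[
\Delta=\frac{\gamma\beta}2\big|N\sigma'D(Y-h)\big|^2+\ell_Y\big(\gamma e^y+1-\gamma-e^{\gamma y}\big).
\]
The last bracket vanishes to second order at $y=0$, and $\ell_Y\le G^*$. Therefore $\Delta\le C\|Y-h\|^2$.
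\end{proof}

\subsection{The Riccati equation}

The following is one half of the finite-horizon bounded real lemma (compare \cite{GL}). We include the proof.

\begin{lemma}\label{le:Ric}
If $\gamma\Lambda(T)<1$, then \eqref{eq:Ric} has a solution on $[0,T]$.
\end{lemma}

\begin{proof}
Suppose that $g$ exists on $[t,T]\subset[0,T]$. It is enough to bound $g(t)$ independently of $t$. If $\dot y=-Ay+\sigma u$, then \eqref{eq:Ric}, \eqref{eq:MHB} and \eqref{eq:M} give
\[
\frac{\mathrm d}{\mathrm dv}(y'gy)+\gamma|Ly+Nu|^2-|u|^2=-(u-Hy)'M^{-1}(u-Hy).
\]
Take $y(v)=\mu(v,t)s$ and $u=Hy$, and integrate:
\[
s'g(t)s=\int_t^T\big(\gamma|Ly+Nu|^2-|u|^2\big)\dd v .
\]
After a shift of time by $t$, the function $Ly+Nu$ is the sum of $\cK_{T-t}u$ and $Le^{-Av}s$. Its $L^2$ norm is thus at most $\Lambda(T)^{1/2}\|u\|_{L^2}+C|s|$. By \eqref{eq:elem},
\[
0\le s'g(t)s\le\frac{\gamma C^2|s|^2}{1-\gamma\Lambda(T)} .\qedhere
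\]
\end{proof}

\subsection{A steering lemma}

\begin{lemma}\label{le:steer}
Suppose that $g$ exists on $[0,T]$. There is a constant $C$ with the following property. For $0\le t<u\le T$, $0\le j<d$ and $b\in\bbr^k$, there is a continuous $\phi:[t,u]\to\bbr^k$ such that
\[
\mu(u,t)A^j\sigma b=\int_t^u\mu(u,v)\sigma\phi(v)\dd v,\qquad \max|\phi|\le C|b|\,(u-t)^{-j-1}.
\]
\end{lemma}

\begin{proof}
Put $\delta=u-t$, and let $\mathsf p$ be the characteristic polynomial of $A$. Let $a_0,\dots,a_{d-1}$ be the solutions of $\mathsf p(\mathrm d/\mathrm dv)a=0$ with $a_i^{(n)}(0)=\mathbf 1_{\{i=n\}}$ for $0\le n<d$. Then $a_i(v)=v^i/i!+O(v^d)$. By the Cayley--Hamilton theorem, $e^{Av}=\sum_{i<d}a_i(v)A^i$.

The functions $x\mapsto\delta^{-i}a_i(\delta x)$ on $[0,1]$ depend continuously on $\delta\in[0,T]$ in the uniform norm, if we define them as $x^i/i!$ for $\delta=0$. They are linearly independent for each such $\delta$. So their Gram matrices have uniformly bounded inverses, and the dual basis $(\psi_i^\delta)$ of their span in $L^2[0,1]$ is uniformly bounded. Put $\psi(v)=\delta^{-j-1}\psi_j^\delta(v/\delta)$. Then $\int_0^\delta\psi a_i\dd v=\mathbf 1_{\{i=j\}}$, and therefore
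\[
\int_0^\delta\psi(v)e^{Av}\dd v=A^j,\qquad |\psi|\le C\delta^{-j-1}.
\]
Let $y$ solve $\dot y(v)=-Ay(v)-\psi(v-t)\sigma b$ with $y(t)=A^j\sigma b$. Then $y(u)=0$ and $|y|\le C|b|\delta^{-j}$ on $[t,u]$. The same equation can be written as $\dot y=By-\sigma\phi$ with $\phi(v)=\psi(v-t)b+H(v)y(v)$. This $\phi$ obeys the stated bound, and variation of constants gives the stated identity.
\end{proof}

\end{document}
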